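# The Worst-Case Error of Constant Step-Size $Q$-learning under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the choice of actions can push the estimate in $Q$-learning with a constant step-size $\varepsilon$. The control rule may depend on the whole history, subject only to the persistence of excitation condition of Beck and Srikant with frame length $L$. Under a connectivity assumption, the largest long-run overestimate is given by the solution of an optimistic Bellman equation with parameter $\varepsilon\log(L+\varepsilon L^2)$, up to an error $O(\sqrt\varepsilon)$ that is uniform in $L$. Apart from noise-free problems, the error therefore vanishes uniformly over control rules if and only if $\varepsilon\log L\to0$. If in addition $L\to\infty$, the worst-case error is asymptotic to $\sqrt{\varepsilon\log(L+\varepsilon L^2)}$ times an explicit constant, a value function in which standard deviations take the place of rewards.

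## 1. Introduction

$Q$-learning [14] estimates the optimal $Q$-function of a Markov decision problem from one trajectory, correcting a single entry of a table after each transition. With a constant step-size $\varepsilon$, an entry remembers roughly its last $1/\varepsilon$ samples and keeps fluctuating. The algorithm leaves the choice of actions open, and in practice this choice depends on the table. A control rule can thus sample an entry until it is unusually large and then leave it alone.

Beck and Srikant [1] bounded the expected error for every history-dependent rule which, on average, visits all state-action pairs in each frame of $L$ time slots. Their bound requires $\varepsilon<1/L$, and its steady-state term has order $L\sqrt\varepsilon$. Because their assumption defines a class of rules, it raises an extremal question: *what is the largest error that a rule in this class can actually produce?*

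Most later work fixes a stationary behavior policy. In that setting, Li et al. obtained a sample complexity linear in the covering time [7] and the sharp dependence on the discount factor [6]. The steady-state bias is known to be $O(\varepsilon)$ when optimal actions are unique, and it can have order $\sqrt\varepsilon$ when they are not [15, 16]. For policies that depend smoothly on the table, upper bounds with polynomial dependence on the exploration parameters are given in [8, 11]. The fact that adaptive sampling biases estimates is familiar from the hot stove effect [3] and from bandit problems [10].

The closest work to ours is that of Peng [9]. Using monotone comparison as in [13], he traps the iterates under a fixed policy between two Bellman fixed points with Bernstein-type bonuses, logarithmic in the length of the run. Those envelopes are sufficient for a sample complexity bound, but they are not claimed to be attained. We are not aware of a result that identifies the worst case over history-dependent rules.

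In this paper, we construct envelopes $Q_c^-\le Q\le Q_c^+$ and show that
$$\sup_{\text{rules}}\ \limsup_{k\to\infty}E\big(\hat Q_k(i,u)\big)=Q_c^+(i,u)+O(\sqrt\varepsilon),\qquad c=\varepsilon\log(L+\varepsilon L^2).$$
This holds for each problem satisfying a connectivity assumption, for all $\varepsilon\in(0,1)$ and all $L$ above a fixed threshold. Since an error of order $\sqrt\varepsilon$ is already present in synchronous $Q$-learning, the formula accounts for all of the growth with $L$.

The envelopes are defined in Section 2. In Section 3, a nonlinear version of the decomposition in [12, 1] shows that no rule escapes them. In Section 4 we show that the upper envelope is attained, and we compute the sharp constant.

## 2. The Model and Two Bellman Equations

The state space $\mathcal S$ and the action set $\mathcal A$ are finite, and $n=|\mathcal S\times\mathcal A|$. The transition probabilities are $p_{ij}(u)$, the rewards $r(i,u)\in[0,1]$ are deterministic, and the discount factor is $\alpha\in(0,1)$. Let $H=1/(1-\alpha)$. The optimal $Q$-function $Q$ is the fixed point of the sup-norm $\alpha$-contraction
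$$(Tq)(i,u)=r(i,u)+\alpha\sum_jp_{ij}(u)\max_vq(j,v),$$
and $V(i)=\max_uQ(i,u)$. We write $\|\cdot\|$ for the sup-norm and $a$ for a state-action pair.

Starting from a deterministic $\hat Q_0\in[0,H]^n$, the algorithm changes only the entry $a=(x_k,u_k)$ in slot $k$:
$$\hat Q_{k+1}(a)=(1-\varepsilon)\hat Q_k(a)+\varepsilon\Big[r(a)+\alpha\max_v\hat Q_k(x_{k+1},v)\Big].\tag{1}$$
Here $\varepsilon\in(0,1)$, so the iterates stay in $[0,H]^n$. A *control rule* chooses $u_k$ from the past and the current state $x_k$, possibly at random.

Let $\mathcal I_k=\{(x_l,u_l):l\le k\}$. Frame $m$ consists of the slots $(m-1)L+1,\dots,mL$, and $K^{(m)}_{\min}$ is the smallest number of visits to any pair during this frame. The condition of [1] is the following.

**Assumption 1.** $E(K^{(m)}_{\min}\mid\mathcal I_{(m-1)L})\ge1$ for all $m\ge1$.

Our proofs also cover a covering-time condition of the kind used in [4, 7].

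**Assumption 2.** $P(K^{(m)}_{\min}\ge1\mid\mathcal I_{(m-1)L})\ge1/2$ for all $m\ge1$.

Fix one of the two assumptions, and call a rule *admissible* if it satisfies that assumption. Define
$$N=\begin{cases}L+\varepsilon L^2&\text{under Assumption 1},\\ L&\text{under Assumption 2}.\end{cases}$$
Roughly, $N/\varepsilon$ is the time for which an admissible rule can preserve an error. The extra term under Assumption 1 arises because a rule may explore for a whole frame with probability of order $1/L$, leaving gaps of order $L^2$.

### 2.1. Optimistic and Pessimistic $Q$-functions

Fix a pair $a=(i,u)$ and a table $q\in\mathbb R^n$, and write $p_j=p_{ij}(u)$. Let $q^{a,s}$ be the table $q$ with its entry $a$ replaced by $s$. The temporal difference for the next state $j$ is
$$\delta_j(s)=\delta_j(s;q)=r(a)+\alpha\max_vq^{a,s}(j,v)-s.$$
The following properties are immediate.

**Fact 1.** Let $x\ge0$.

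1. $x/H\le\delta_j(s)-\delta_j(s+x)\le x$.
2. If $q'\le q+x$ entrywise, then $\delta_j(s+\alpha x;q')\le\delta_j(s;q)$.
3. If $q\in[0,H]^n$ and $s\in[0,H]$, then $s+\delta_j(s)\in[0,H]$.

In particular, $\bar\delta=\sum_jp_j\delta_j$ has a unique zero $s_0$. Define the Lundberg exponents
$$\theta^\pm(s)=\sup\Big\{\theta\ge0:\sum_jp_je^{\pm\theta\delta_j(s)}\le1\Big\}\in[0,\infty].$$
The set in braces is a closed interval. The function $\theta^+$ is nondecreasing, zero for $s<s_0$, positive for $s>s_0$, and infinite for large $s$. The function $\theta^-$ behaves in the opposite way. Let
$$U^+(y)=\int_{-\infty}^y\theta^+(s)\,ds,\qquad U^-(y)=\int_y^\infty\theta^-(s)\,ds.$$
These are the classical one-dimensional quasipotentials [5, 2] of entry $a$ when the other entries are frozen. For $c\ge0$, we use them to define two operators:
$$(T_c^+q)(a)=\sup\{y:U^+(y)\le c\},\qquad (T_c^-q)(a)=\inf\{y:U^-(y)\le c\}.\tag{2}$$

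**Fact 2.** The operators $T_c^\pm$ are monotone $\alpha$-contractions and map $[0,H]^n$ into itself. Their fixed points $Q_c^\pm$ satisfy $Q_0^\pm=Q$. Moreover, $Q_c^+$ is nondecreasing in $c$ and $Q_c^-$ is nonincreasing in $c$.

**Proof.** Suppose $q'\le q+x$ with $x\ge 0$. By Fact 1(2), $U^+(y+\alpha x;q')\ge U^+(y;q)$ and $U^-(y+\alpha x;q')\le U^-(y;q)$. Hence $T_c^\pm q'\le T_c^\pm q+\alpha x$, which gives monotonicity and contraction. If $q\in[0,H]^n$, then $s_0\in[0,H]$, $\theta^+=\infty$ on $[H,\infty)$, and $\theta^-=\infty$ on $(-\infty,0]$. This gives invariance. Finally, $(T_0^\pm q)(a)=s_0$, which equals $Q(a)$ when $q=Q$, and (2) is monotone in $c$. $\square$

Replacing $\delta_j(s)$ by $-\delta_j(H-s)$ preserves parts 1 and 3 of Fact 1 and exchanges the two signs. Every statement below about a single entry therefore has a mirror image. We prove only the version with the plus sign, writing $\theta=\theta^+$ and $U=U^+$.

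### 2.2. Useful Bounds

Let $\nu=H^{3/2}$.

**Lemma 2.1.** Let $q\in[0,H]^n$, $c,c'\ge 0$ and $y=(T_c^+q)(a)$. Then:

1. $U(y+x)\ge c+x^2/\nu^2$ for $x>0$.
2. $\int_{s_0}^ye^{U(s)/\varepsilon}ds\le\nu\sqrt\varepsilon\,e^{c/\varepsilon}$.
3. $\|Q_c^\pm-Q_{c'}^\pm\|\le H^{5/2}|\sqrt c-\sqrt{c'}|$.

**Proof.** For $s_0<s\le H$, Hoeffding's lemma and Fact 1(3) give $\sum_jp_je^{\lambda\delta_j(s)}\le\exp(\lambda\bar\delta(s)+\lambda^2H^2/8)$. Since $\bar\delta(s)\le-(s-s_0)/H$, we get $\theta(s)\ge8(s-s_0)/H^3$. Thus
$$U(s)\le(s-s_0)\theta(s)\le H^3\theta(s)^2/8,$$
so $(\sqrt U)'\ge1/\nu$ almost everywhere on $\{0<U<\infty\}$. Consequently,
$$\sqrt{U(s')}\ge\sqrt{U(s)}+(s'-s)/\nu,\qquad s_0\le s\le s'.\tag{3}$$

We have $U>c$ to the right of $y$, so letting $s\downarrow y$ in (3) gives bound 1. By monotone convergence $U(y)\le c$, so (3) also gives $U(y-x)\le c-x^2/\nu^2$ for $0\le x\le y-s_0$. Integrating yields bound 2.

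If $c'<c$ and $y'=(T_{c'}^+q)(a)<y$, take $s'=y$ and $s\downarrow y'$ in (3) to get $y-y'\le\nu(\sqrt c-\sqrt{c'})$. Bound 3 then follows from the contraction property. $\square$

The next fact allows us to treat $\int e^{U/\varepsilon}$ like the scale function of a diffusion. For $\lambda\ge0$, let $\varphi_\lambda(\delta)=\int_0^\delta e^{\lambda t}dt$.

**Fact 3.** Let $\Psi'=e^{g/\varepsilon}$ with $g$ absolutely continuous, and let $|\delta|\le H$. If $g'\le\lambda$ almost everywhere on $[z-\varepsilon H,z+\varepsilon H]$, then
$$\Psi(z+\varepsilon\delta)-\Psi(z)\le\varepsilon\Psi'(z)\varphi_\lambda(\delta).$$
If instead $g'\ge\lambda$ there, the reverse inequality holds.

**Proof.** The left side equals $\varepsilon\Psi'(z)\int_0^\delta\exp\big((g(z+\varepsilon t)-g(z))/\varepsilon\big)dt$. If $g'\le\lambda$, the exponent is at most $\lambda t$ for $t>0$ and at least $\lambda t$ for $t<0$. This proves the claim for either sign of $\delta$. The other case is symmetric. $\square$

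## 3. An Upper Bound for All Control Rules

In this section, $c=\varepsilon\log N$. As in [12, 1], we compare $\hat Q_k$ with a noise-driven system and show that the difference contracts. Lemma 3.1 of [1] passes from a moment bound at the $l$th visit to the same bound at time $k$. That step is not automatic when the number of visits depends on the noise. We use a maximal inequality instead, and this is where $\log N$ enters.

### 3.1. A Noise-Driven System

Given a pair $a$ and $q\in[0,H]^n$, a *scalar system for $(a,q)$* is a process that starts in $[0,H]$ and evolves by
$$Z_{k+1}=Z_k+\varepsilon I_k\,\delta_{x_{k+1}}(Z_k;q).$$
Here $I_k\in\{0,1\}$ is determined before $x_{k+1}$ is drawn, and $I_k=1$ only if $(x_k,u_k)=a$. A slot with $I_k=1$ is an *update*. By Fact 1(3), $Z_k\in[0,H]$ and $|\delta_j(Z_k)|\le H$ at all times.

**Lemma 3.1.** Start a scalar system at $y=(T_c^+q)(a)$ and run it for at most $4N/\varepsilon$ slots. Then, for $t\ge0$,
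$$P\Big(\max_kZ_k\ge y+(t+3)\nu\sqrt\varepsilon\Big)\le6e^{-t^2}.$$

**Proof.** Fix $B>0$. Let $U_B(s)=\int_{-\infty}^s\min(\theta,B)$ and $\lambda_0=\sqrt\varepsilon/H$, and define
$$g(s)=\begin{cases}\lambda_0(s-s_0),&s<s_0,\\ U_B(s-2\varepsilon H),&s\ge s_0,\end{cases}\qquad\Psi(z)=\int_{-\infty}^ze^{g(s)/\varepsilon}ds.$$
We bound the expected increase of $\Psi$ in an update from the point $z$.

If $z\ge s_0+\varepsilon H$, Fact 3 applies with $\lambda=\min(\theta(z),B)>0$. By the definition of $\theta$, $\sum_jp_j\varphi_\lambda(\delta_j(z))\le0$, so the expected increase is at most zero.

If $z<s_0+\varepsilon H$, Fact 3 applies with $\lambda=\lambda_0$. Put $x=(s_0-z)_+$. Then $\bar\delta(z)\le x$, and $\varphi_{\lambda_0}(\delta)\le\delta+\lambda_0H^2$ for $|\delta|\le H$. The expected increase is therefore at most
$$\varepsilon e^{-x/(H\sqrt\varepsilon)}\big(x+H\sqrt\varepsilon\big)\le H\varepsilon^{3/2}.$$

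Thus $\Psi(Z_k)$, plus $H\varepsilon^{3/2}$ times the number of slots remaining, is a nonnegative supermartingale. By Lemma 2.1(2), its initial value is at most
$$H\sqrt\varepsilon+\nu\sqrt\varepsilon N+4H\sqrt\varepsilon N\le6\nu\sqrt\varepsilon N.$$
Since $2\varepsilon H\le2\nu\sqrt\varepsilon$,
$$\Psi\big(y+(t+3)\nu\sqrt\varepsilon\big)\ge\int_{t\nu\sqrt\varepsilon}^{(t+1)\nu\sqrt\varepsilon}e^{U_B(y+x)/\varepsilon}dx.$$
By Lemma 2.1(1), the limit of the right side as $B\to\infty$ is at least $\nu\sqrt\varepsilon Ne^{t^2}$. The maximal inequality for nonnegative supermartingales completes the proof. $\square$

### 3.2. Error Dynamics

Let $d(q)$ be the sup-norm distance from $q$ to the box $\{q':Q_c^-\le q'\le Q_c^+\}$. Group the frames into windows of length
$$W=L\left\lceil\frac{2N}{\varepsilon L}\right\rceil,$$
and note that $W+1\le4N/\varepsilon$.

Fix $m\ge0$. At time $mW$, start a scalar system $Z^\pm(a)$ for $(a,Q_c^\pm)$ at the point $Q_c^\pm(a)$, for every pair $a$ and both signs. Run these systems for $W+1$ slots, updating $Z^\pm(a)$ at every visit to $a$. Let $\zeta\ge0$ be the largest of all the differences $Z_k^+(a)-Q_c^+(a)$ and $Q_c^-(a)-Z_k^-(a)$ in this period.

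By Lemma 3.1 and a union bound, $P(\zeta\ge(t+3)\nu\sqrt\varepsilon)\le12ne^{-t^2}$. Hence $(\zeta/(\nu\sqrt\varepsilon)-3)_+$ has second moment at most $1+\log(12n)\le\log(33n)$, and
$$E(\zeta)\le3\nu\sqrt{\varepsilon\log(33n)}.\tag{4}$$

Define
$$D_k(a)=\max\big\{\hat Q_k(a)-Z_k^+(a),\ Z_k^-(a)-\hat Q_k(a),\ 0\big\}.$$
Then $d(\hat Q_k)\le\|D_k\|+\zeta$, and $\|D_{mW}\|=d(\hat Q_{mW})=:d_m$. Each entry of $\hat Q_k$ exceeds the corresponding entry of $(Q_c^+)^{a,Z_k^+(a)}$ by at most $\|D_k\|+\zeta$, and the mirror statement holds for the minus sign. At a visit to $a$, (1) therefore gives
$$D_{k+1}(a)\le(1-\varepsilon)D_k(a)+\alpha\varepsilon\big(\|D_k\|+\zeta\big).$$
Let $\kappa_k(a)$ count the visits to $a$ in slots $mW,\dots,k-1$. Induction on $k$, using $1+\alpha H=H$, yields
$$D_k(a)\le\alpha H\zeta+\big[\alpha+(1-\alpha)(1-\varepsilon)^{\kappa_k(a)}\big]d_m.$$
Thus
$$d(\hat Q_k)\le H\zeta+\big[\alpha+(1-\alpha)(1-\varepsilon)^{\min_a\kappa_k(a)}\big]d_m.\tag{5}$$

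We now use admissibility. For every frame $l$,
$$E\Big((1-\varepsilon)^{K^{(l)}_{\min}}\,\Big|\,\mathcal I_{(l-1)L}\Big)\le1-\frac{\varepsilon L}{2N}.\tag{6}$$
This is immediate under Assumption 2. Under Assumption 1 it follows from convexity, since for $0\le K\le L$,
$$(1-\varepsilon)^K\le1-\frac KL\big(1-(1-\varepsilon)^L\big)\le1-\frac{\varepsilon K}{1+\varepsilon L}.$$

Take $k=(m+1)W+1$ and apply (6) to the $W/L$ frames of the window. This gives $E\big((1-\varepsilon)^{\min_a\kappa_k(a)}\mid\mathcal I_{mW}\big)\le1/2$. One slot changes the table by at most $\varepsilon H$, so (5) implies
$$E(d_{m+1})\le\Big(1-\frac1{2H}\Big)E(d_m)+HE(\zeta)+\varepsilon H.\tag{7}$$
We arrive at the first half of our result.

**Theorem 3.2.** Let $c=\varepsilon\log N$. For every $\varepsilon\in(0,1)$, every $L$, every admissible rule and every $m\ge0$,
$$E\Big(\max_{mW\le k\le(m+1)W}d(\hat Q_k)\Big)\le H\Big(1-\frac1{2H}\Big)^m+11H^{7/2}\sqrt{\varepsilon\log(33n)}.$$

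**Proof.** Iterating (7) from $d_0\le H$ gives $E(d_m)\le H(1-\frac1{2H})^m+2H^2(E(\zeta)+\varepsilon)$. By (5), the maximum over the window is at most $d_m+H\zeta$. Now apply (4). $\square$

The last term does not depend on $L$, and no relation between $\varepsilon$ and $L$ is required.

## 4. A Matching Lower Bound

### 4.1. Waiting for a Fluctuation

We first show that a scalar system does reach the level defined in (2), up to $\eta:=3H\sqrt\varepsilon$, and we bound the waiting time.

**Lemma 4.1.** Let $c\ge0$, $q\in[0,H]^n$ and $y=(T_c^+q)(a)$. For a scalar system started at $z_0$, the expected number of updates made before it enters $[y-\eta,\infty)$ is at most
$$\frac H\varepsilon\left(\frac{(y-z_0)_+}{\sqrt\varepsilon}+\nu e^{c/\varepsilon}\right).$$

**Proof.** We may assume $z_0<y-\eta$. On the half-line $s\le y-\varepsilon H-\sqrt\varepsilon$, let $g(s)=U(s+\varepsilon H+\sqrt\varepsilon)$, which is finite, and let $\Psi'=e^{g/\varepsilon}\ge1$. The stopped system stays in this half-line because $\eta\ge2\varepsilon H+\sqrt\varepsilon$.

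At a point $z<y-\eta$, the reverse inequality of Fact 3 applies with $\lambda=\theta(z+\sqrt\varepsilon)<\infty$. If $\lambda>0$, then $\sum_jp_je^{\lambda\delta_j(z+\sqrt\varepsilon)}=1$. If $\lambda=0$, then $\bar\delta(z+\sqrt\varepsilon)\ge0$. Since $\delta_j(z)\ge\delta_j(z+\sqrt\varepsilon)+\sqrt\varepsilon/H$, in both cases
$$\sum_jp_j\varphi_\lambda(\delta_j(z))\ge\sqrt\varepsilon/H.$$
Each update therefore increases $\Psi$ by at least $\varepsilon^{3/2}/H$ in expectation. By Lemma 2.1(2), the total increase is at most
$$\int_{z_0}^ye^{U(s)/\varepsilon}ds\le(y-z_0)+\nu\sqrt\varepsilon\,e^{c/\varepsilon}.$$
Optional stopping and monotone convergence give the claim. $\square$

To preserve a fluctuation, a rule must be able to move around without using the action concerned. Some condition is needed, since with a single action there is nothing to choose.

**Assumption 3.** $|\mathcal A|\ge2$, and for every $\pi:\mathcal S\to\mathcal A$ the following directed graph on $\mathcal S$ is strongly connected: $i\to j$ if $p_{ij}(u)>0$ for some $u\ne\pi(i)$.

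This holds, for example, if there are at least two actions and every stationary policy is irreducible. From now on, $C$ denotes constants that depend only on $(p,r,\alpha)$ and may change from line to line.

**Theorem 4.2.** Under Assumption 3, there are constants $L_0$ and $C$, depending only on $(p,r,\alpha)$, with the following property. Let $\varepsilon\in(0,1)$, $L\ge L_0$ and $c=\varepsilon\log N$. For every pair $a$, some admissible rule satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{k<t}E\big|\hat Q_k(a)-Q_c^+(a)\big|\le C\sqrt\varepsilon.\tag{8}$$
If every state has a unique optimal action, there is a $c_0>0$, depending only on $(p,r,\alpha)$, such that the same statement holds for $Q_c^-$ whenever $c\le c_0$.

**Proof.** The rule is constructed and analyzed in the appendix. $\square$

Together, Theorems 3.2 and 4.2 give the formula announced in the introduction:
$$\Big|\sup_{\text{admissible rules}}\ \limsup_{k\to\infty}E\big(\hat Q_k(a)\big)-Q_c^+(a)\Big|\le C\sqrt\varepsilon.\tag{9}$$
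Since (8) is a time average, averaging the iterates does not remove this bias.

### 4.2. The Sharp Constant

We now evaluate the envelopes for small $c$. Let $\mathcal A^*(j)$ be the set of optimal actions in state $j$. For $a=(i,u)$, let $\sigma^2(a)$ be the variance of $V(j)$ when $j$ has law $p_{i\cdot}(u)$. For $f\in\mathbb R^n$, define
$$\mu(t)=t-\alpha\sum_jp_j\max_{v\in\mathcal A^*(j)}f^{a,t}(j,v),\qquad (Gf)(a)=\sup\Big\{y:\int_{-\infty}^y2\mu(t)_+\,dt\le\alpha^2\sigma^2(a)\Big\}.$$
The argument of Fact 2 shows that $G$ is a monotone $\alpha$-contraction. Let $h$ be its fixed point. Evaluating $G$ at $f=0$ shows that $h\ge0$, and that $h=0$ exactly when $\sigma\equiv0$.

If the optimal policy $\pi^*$ is unique, then $\mu$ is affine and $h$ solves the linear equation
$$h(i,u)=\alpha\,\sigma(i,u)\sqrt{1-\alpha p_{ii}(u)\mathbf 1_{\{u=\pi^*(i)\}}}+\alpha\sum_jp_{ij}(u)\,h(j,\pi^*(j)).\tag{10}$$
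In this case $h$ is the $Q$-function of $\pi^*$ for a reward equal to the standard deviation of the noise, with a correction for self-loops.

**Lemma 4.3.** As $c\to0$, we have $Q_c^+=Q+\sqrt c\,h+o(\sqrt c)$ and $Q_c^-=Q-\sqrt c\,h^-+o(\sqrt c)$, where $0\le h^-\le h$.

**Proof.** Fix $a$ and $f$, and take $q=Q+\sqrt c\,f$ and $s=Q(a)+\sqrt c\,t$. For bounded $t$ and small $c$, only optimal actions attain the maxima in $\delta_j(s;q)$. Hence $\delta_j(s;q)$ has mean $-\sqrt c\,\mu(t)$ and second moment $\alpha^2\sigma^2(a)+O(\sqrt c)$. For fixed $\lambda>0$,
$$\sum_jp_je^{\sqrt c\,\lambda\delta_j(s;q)}=1+c\Big(\tfrac12\lambda^2\alpha^2\sigma^2(a)-\lambda\mu(t)\Big)+O(c^{3/2}).$$

If $\sigma(a)>0$, it follows that $\theta(s)/\sqrt c\to2\mu(t)_+/(\alpha^2\sigma^2(a))$. These functions are monotone in $t$, and for small $c$ they vanish to the left of any fixed point at which $\mu<0$. By bounded convergence,
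$$\frac{U(Q(a)+\sqrt c\,y)}{c}\to\frac1{\alpha^2\sigma^2(a)}\int_{-\infty}^y2\mu(t)_+\,dt,$$
and the limit is strictly increasing where it is positive. If $\sigma(a)=0$, the same ratio tends to $0$ to the left of the zero of $\mu$ and to $\infty$ to the right of it. In both cases,
$$T_c^+(Q+\sqrt c\,f)=Q+\sqrt c\,Gf+o(\sqrt c).$$
Taking $f=h$ and using the contraction property gives the first expansion.

Apply the same computation to $T_c^-(Q-\sqrt c\,f)$. It gives the second expansion, where $h^-$ is the fixed point of the operator $G^-$ obtained by replacing $\max$ with $\min$ in $\mu$. Both operators are monotone and $G^-f\le Gf$, so $h^-\le h$. Also $h^-\ge0$, because $Q_c^-\le Q$. $\square$

Define the worst-case steady-state error
$$\mathcal E(\varepsilon,L)=\sup_{\text{admissible rules}}\ \limsup_{k\to\infty}E\big(\|\hat Q_k-Q\|\big).$$

**Theorem 4.4.** Suppose that Assumption 3 holds and $\sigma\not\equiv0$. Along any sequence with $\varepsilon\to0$ and $L\ge L_0$,
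$$\mathcal E(\varepsilon,L)\to0\quad\text{if and only if}\quad\varepsilon\log L\to0.$$
If $\varepsilon\log L\to0$ and $L\to\infty$, at any relative speed, then
$$\mathcal E(\varepsilon,L)=\big(\|h\|+o(1)\big)\sqrt{\varepsilon\log N}.$$

**Proof.** With $c=\varepsilon\log N$, Theorem 3.2 and (9) give
$$\|Q_c^+-Q\|-C\sqrt\varepsilon\le\mathcal E(\varepsilon,L)\le\max_\pm\|Q_c^\pm-Q\|+C\sqrt\varepsilon.$$
By Lemma 4.3 and monotonicity in $c$, $\|Q_c^+-Q\|$ is positive and nondecreasing for $c>0$, and both envelopes tend to $Q$ as $c\to0$. Since $L\le N\le2L^2$, the first claim follows. If $L\to\infty$, then $\sqrt\varepsilon=o(\sqrt c)$, and Lemma 4.3 gives the second claim. $\square$

For example, under Assumption 1 with $L=\lceil\varepsilon^{-\gamma}\rceil$ and $\gamma>0$,
$$\mathcal E(\varepsilon,L)\sim\|h\|\sqrt{\max(\gamma,2\gamma-1)\,\varepsilon\log(1/\varepsilon)}.$$
The restriction $\varepsilon<1/L$ of [1] is therefore not needed for accuracy, but it marks the exact point at which the law of the worst-case error changes.

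## 5. Conclusions

Persistent excitation allows a control rule to hold an entry of the table at the solution of an optimistic Bellman equation, and no higher. Under the least favorable rule, the error grows with the frame length like $\sqrt{\log L}$, and it stays bounded away from zero only when $L$ is exponential in $1/\varepsilon$.

The result has three limitations. First, the extremal rule uses the model, so it shows what can be deduced from excitation alone and does not describe any particular practical rule. Second, we have identified the worst underestimate only for unique optimal actions and small $c$; otherwise $Q_c^-$ is just a bound. Third, for bounded $L$ the remainder in (9) has the same order as the main term, so the sharp constant in that regime remains open.

## 6. Appendix: Proof of Theorem 4.2

The rule carries out value iteration with the optimistic operator. It waits for one entry at a time to fluctuate upward, and then protects that entry. The exploration required for admissibility interrupts this process, and we show that the damage is $O(\sqrt\varepsilon)$.

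**Exploration.** By Assumption 3, there is an $L_1\ge2$ such that uniformly random actions visit all pairs within $L_1$ slots with probability at least $1/2$, from any state. Let $L_0=4L_1$. The rule plays uniformly at random in *exploration slots*, chosen as follows.

- Under Assumption 2, they are the first $L_1$ slots of each frame.
- Under Assumption 1, an independent coin is tossed at the start of each frame. With probability $4L_1/L$ all slots of the frame are exploration slots, and otherwise none is. The conditional mean of $K_{\min}$ is then at least $(4L_1/L)\cdot\frac12\lfloor L/L_1\rfloor\ge1$.

The rule is thus admissible, whatever it does in the remaining *steering slots*.

**Parameters.** Let
$$R=\min\{\sqrt{\log N},\ \varepsilon^{-1/2}\},\qquad b=R\sqrt\varepsilon=\min\{\sqrt c,1\},\qquad c'=c-4\varepsilon\log R,\qquad q=Q_{c'}^+.$$
We have $R\ge1$ and $R^5\le(\log N)^{5/2}\le N$, so $c'\ge0$. Also $\sqrt c-\sqrt{c'}\le(c-c')/\sqrt c\le4\sqrt\varepsilon$. Since all these tables lie in $[0,H]^n$, Lemma 2.1(3) gives
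$$\|Q_c^\pm-Q\|\le Cb,\qquad\|q-Q_c^+\|\le C\sqrt\varepsilon.\tag{11}$$

Group the frames into *cycles* of $J=L\lceil N/(\varepsilon R^2L)\rceil$ slots. Since $N\ge L$ and $\varepsilon R^2\le1$,
$$\frac N{\varepsilon R^2}\le J\le\frac{2N}{\varepsilon R^2}\le W.$$
Consider a cycle starting at time $k_0$. It is covered by two windows, so by Theorem 3.2, $d^*=\max_{k_0\le k\le k_0+J}d(\hat Q_k)$ satisfies $E(d^*)\le C\sqrt\varepsilon$ for all sufficiently late cycles. We fix such a cycle.

**The effect of exploration.** The rule keeps a shadow table $\bar Q_k$, with $\bar Q_{k_0}=\hat Q_{k_0}$. It follows the recursion (1) in steering slots and is unchanged in exploration slots. The estimates in this step hold for any choice of steering actions.

Let $X$ be the number of exploration slots in the cycle, and let $X_0=2L_1/(\varepsilon R)$. Under Assumption 2, $X=L_1J/L\le X_0$. Under Assumption 1, $X/L$ is an integer with mean $4L_1J/L^2$, and $X>X_0$ forces $X/L\ge\max\{1,1/(\varepsilon RL)\}$. By Markov's inequality,
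$$P(X>X_0)\le\frac{8L_1(1+\varepsilon L)}{\varepsilon LR^2}\min\{1,\varepsilon RL\}\le\frac{16L_1}R.$$

Let $M_k\in\mathbb R^n$ be the martingale with $M_{k_0}=0$ that changes only in the first $\lfloor X_0\rfloor$ exploration slots of the cycle. In such a slot, its entry $a'=(x_k,u_k)$ increases by
$$\varepsilon\Big[r(a')+\alpha\max_v\hat Q_k(x_{k+1},v)-(T\hat Q_k)(a')\Big].$$
By Doob's inequality for the Euclidean norm, $M^*=\max_k\|M_k\|$ satisfies $E((M^*)^2)\le4\varepsilon^2H^2X_0\le C\varepsilon$. Therefore the event
$$\Gamma=\{X\le X_0,\ d^*\le b,\ M^*\le b\}$$
satisfies $P(\Gamma^c)\le C/R$.

Let $\Delta_k=\hat Q_k-\bar Q_k-M_k$. In a steering slot that visits $a'$,
$$|\Delta_{k+1}(a')|\le(1-\varepsilon/H)\|\Delta_k\|+2\varepsilon M^*,$$
so $\max\{\|\Delta_k\|,2HM^*\}$ does not increase. On $\Gamma$, an exploration slot increases $\|\Delta_k\|$ by at most
$$\varepsilon\|T\hat Q_k-\hat Q_k\|\le2\varepsilon\|\hat Q_k-Q\|\le C\varepsilon b,$$
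and $\varepsilon bX_0=2L_1\sqrt\varepsilon$. Hence, on $\Gamma$ and throughout the cycle,
$$\|\hat Q_k-\bar Q_k\|\le C(M^*+\sqrt\varepsilon),\qquad\|\bar Q_k-q\|\le C_1b.\tag{12}$$
The constant $C_1$ does not depend on the steering actions, and we take $C_1\ge3H^2$.

**Steering.** Let $\beta_0=C_1b$, $\beta_{l+1}=\alpha\beta_l+\eta$ and $l^*=\lceil H\log R\rceil$. Since $\beta_0\ge H\eta$, the sequence $\beta_l$ is nonincreasing, and
$$\beta_{l^*}\le\beta_0/R+H\eta\le C\sqrt\varepsilon.$$
In each state $j$, let $\pi(j)$ be a best action for the table $q$, and let $\pi'(j)$ be a best action among the others.

To *raise* a pair $(i,u)$ at level $l$ means the following. In steering slots, play $u$ in state $i$, and play uniformly on $\mathcal A\setminus\{\pi(j)\}$ in every state $j\ne i$. Stop as soon as $\bar Q_k(i,u)\ge q(i,u)-\beta_{l+1}$, which may be immediately.

In each cycle, the rule uses the following schedule, abandoning it if the cycle ends first.

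1. For $l=0,\dots,l^*-1$, and for each state $i$ in turn, raise $(i,\pi'(i))$ and then $(i,\pi(i))$ at level $l$.
2. If the target pair $a$ is not of the form $(i,\pi(i))$, raise it at level $l^*$.

Once the schedule is complete, the rule avoids $a$ in the remaining steering slots of the cycle.

Suppose that $\|\bar Q_{k_0}-q\|\le\beta_0$. Raising $(i,u)$ changes neither the entries $(j,\pi(j))$ with $j\ne i$ nor the other entries of state $i$. By induction, at the start of every raise at level $l$,
$$\bar Q_k(j,\pi(j))\ge q(j,\pi(j))-\beta_l\quad\text{for all }j.\tag{13}$$
When the pair being raised is $(i,\pi(i))$, the same inequality also holds for $(i,\pi'(i))$, which has just been raised. After completion of the schedule, $\bar Q_k(a)\ge q(a)-\beta_{l^*}$.

Consider a raise of $a'$ at level $l$. By the preceding paragraph, in each state the largest entry of $\bar Q_k$ other than $a'$ is at least the corresponding quantity for $q$, minus $\beta_l$. With $Y_k=\bar Q_k(a')+\alpha\beta_l$, we get
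$$\max_v\bar Q_k(j,v)\ge\max_vq^{a',Y_k}(j,v)-\beta_l\quad\text{for all }j.$$
Each steering visit to $a'$ therefore satisfies
$$Y_{k+1}\ge Y_k+\varepsilon\,\delta_{x_{k+1}}(Y_k;q).\tag{14}$$
The maps $s\mapsto s+\varepsilon\delta_j(s)$ are increasing, so $Y$ dominates the scalar system for $(a',q)$ with the same starting point and update slots. The raise ends when $Y_k\ge q(a')-\eta$, and $q(a')=(T_{c'}^+q)(a')$. Thus Lemma 4.1 applies with $c'$, conditionally on the past at the start of the raise.

**Duration of the schedule.** Let $\rho$ be the first time $k\ge k_0$ at which one of the following holds: the schedule is complete, $k=k_0+J$, $\|\bar Q_k-q\|>\beta_0$, or more than $X_0$ exploration slots have occurred in the cycle. By (12), only the first two cases can occur on $\Gamma$.

For a raise that starts before $\rho$, the expected number of steering visits to the raised pair is at most
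$$\frac H\varepsilon\Big(C_1R+\frac{\nu N}{R^4}\Big)\le\frac{CN}{\varepsilon R^4}.$$
To count the other steering slots in a raise of $(i,u)$, let $\tau(j)$ be the mean time to reach $i$ from $j$ under the steering actions alone. By Assumption 3, $0\le\tau\le C$. In a steering slot with $x_k\ne i$, the quantity $\tau(x_k)$ decreases by $1$ in expectation. In any other slot it increases by at most $C$. By optional stopping, the expected number of slots of the first kind before $\rho$ is at most $C$ times one plus the expected number of the second kind.

There are at most $2|\mathcal S|l^*+1\le CR$ raises, and at most $X_0+1$ exploration slots before $\rho$. Consequently,
$$E(\rho-k_0)\le\frac{CN}{\varepsilon R^3}+CX_0\le\frac{CJ}R.\tag{15}$$

**Conclusion.** Let $k_0\le k<k_0+J$. On $\Gamma\cap\{k\ge\rho\}$ the schedule is complete, so $\bar Q_k(a)\ge q(a)-C\sqrt\varepsilon$. We also have $\hat Q_k(a)\le Q_c^+(a)+d^*$. By (11) and (12), on this event,
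$$|\hat Q_k(a)-Q_c^+(a)|\le d^*+C(M^*+\sqrt\varepsilon).$$
Outside this event, the left side is at most $d^*+\|Q_c^+-Q_c^-\|\le d^*+Cb$. Averaging over the cycle and using (15), we obtain
$$\frac1J\sum_{k=k_0}^{k_0+J-1}E|\hat Q_k(a)-Q_c^+(a)|\le C\sqrt\varepsilon+Cb\Big(P(\Gamma^c)+\frac{E(\rho-k_0)}J\Big)\le C\sqrt\varepsilon.$$
This holds for all sufficiently late cycles, which proves (8).

For the last statement of the theorem, take $q=Q_{c'}^-$. Since $b\le\sqrt c$, we can choose $c_0$ so that, for $c\le c_0$, every table within $\beta_0$ of $q$ has $\pi=\pi^*$ as its unique greedy policy. Use the same schedule, but stop each step when $\bar Q_k(a')\le q(a')+\beta_{l+1}$. Then (13) becomes $\bar Q_k(j,\pi(j))\le q(j,\pi(j))+\beta_l$.

Put $Y_k=\bar Q_k(a')-\alpha\beta_l$. Before time $\rho$,
$$\max_v\bar Q_k(j,v)=\bar Q_k(j,\pi(j))\le\max_vq^{a',Y_k}(j,v)+\beta_l,$$
so (14) holds with the inequality reversed. The mirror image of Lemma 4.1 now gives (15), and the remaining steps are unchanged apart from signs. $\square$

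## References

[1] C. L. Beck and R. Srikant. Error bounds for constant step-size Q-learning. *Systems & Control Letters*, 61, 2012.

[2] M. Cottrell, J.-C. Fort and G. Malgouyres. Large deviations and rare events in the study of stochastic algorithms. *IEEE Transactions on Automatic Control*, 28, 1983.

[3] J. Denrell and J. G. March. Adaptation as information restriction: the hot stove effect. *Organization Science*, 12, 2001.

[4] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5, 2003.

[5] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

[6] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024.

[7] G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. *IEEE Transactions on Information Theory*, 68, 2022.

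[8] P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.

[9] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[10] J. Shin, A. Ramdas and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? *Advances in Neural Information Processing Systems*, 2019.

[11] R. Singh, S. Chandak, E. Moulines, V. S. Borkar and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

[12] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

[13] M. J. Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

[14] C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.

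[15] Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

[16] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
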